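# The logarithmic cost of pivotal confidence sets for modes and monotone densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sample of size $n$ from a continuous distribution function $F$, and the confidence set of all $G$ for which the transformed observations $G(X_i)$ pass a given test of uniformity. Dümbgen (1998) showed that one such set locates the mode $m$ of a unimodal density with a quadratic peak at rate $(\log n/n)^{1/5}$. We prove that no test removes the logarithm for all such densities, and we find the best constant. If the test is tuned to those $F$ for which $F(m)$ lies in a set $E$, this constant is multiplied by the fifth root of the packing dimension of $E$. The rate $n^{-1/5}$ is possible if and only if $E$ is countable. Exact constants are also obtained for peaks and poles of other power orders, and for the value of a monotone density at a point where it has a power expansion. For orders below $1/2$ the logarithm is unavoidable at every single distribution.

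*Key words and phrases.* Distribution-free, goodness-of-fit, lower bound, modality, monotonicity, packing dimension, spacings, superefficiency.

## 1. Introduction

Let $X_1<\dots<X_n$ be the order statistics of a sample from $F\in\mathscr P$, the class of continuous distribution functions on the line. Fix $\alpha\in\,]0,1[$. If a Borel set $B_n\subset[0,1]^n$ contains the vector of uniform order statistics with probability at least $1-\alpha$, then

$$C_n:=\{G\in\mathscr P:(G(X_i))_{1\le i\le n}\in B_n\}\tag{1}$$

is a $(1-\alpha)$-confidence set for $F$. We call any such sequence $(B_n)$ a *pivotal procedure*. Intersecting $C_n$ with a model yields confidence statements about all functionals of $F$ at once. This approach was developed by Donoho (1988), Davies (1995), Hengartner and Stark (1995) and Dümbgen (1998). A more recent instance is Li, Munk, Sieling and Walther (2020).

Call $G$ unimodal with mode $m'$ if it has a density which is nondecreasing to the left of $m'$ and nonincreasing to the right. If $F$ has a unique mode $m$, the accuracy of $C_n$ is measured by

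$$R_n:=\sup\{|m'-m|: m'\text{ is a mode of some unimodal }G\in C_n\},$$

where $\sup\varnothing:=0$. Write $\rho_n:=\log(n)/n$, and suppose that the density $f$ of the unimodal distribution $F$ satisfies

$$f(m+x)=f(m)-(\gamma+o(1))x^2\quad\text{as }x\to0,\qquad\gamma>0.\tag{2}$$

For a particular choice of $B_n$, Dümbgen (1998, Theorem 2.4) proved that $R_n=O_p(\rho_n^{1/5})$. The optimal rate for estimating $m$ is $n^{-1/5}$ [Khas'minskii (1979)]. Guaranteed coverage does not explain the gap. By sample splitting, which is not of the form (1), Paul and Kuchibhotla (2025) obtain finite-sample confidence sets that miss the optimal rate only by an arbitrarily slowly growing factor. Could a better set $B_n$ close the gap?

The answer depends on the *level* $F(m)$ of the mode. For nonempty $D\subset[0,1]$, let $N(D,\varepsilon)$ be the smallest number of intervals of length $\varepsilon$ covering $D$. The upper box dimension of $D$ is $\limsup_{\varepsilon\downarrow0}\log N(D,\varepsilon)/\log(1/\varepsilon)$. The packing dimension $\dim E$ is the infimum of all $d$ such that $E$ is covered by countably many sets of upper box dimension at most $d$ [Tricot (1982)]. Put

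$$\Delta(F):=\Bigl(\frac{32f(m)}{9\gamma^2}\Bigr)^{1/5}.$$

In all limits as $n\to\infty$, the distribution $F$ is fixed.

**THEOREM 1.1.** *Let $E\subset\,]0,1[$ be nonempty, $d:=\dim E$, and let $\mathscr Q(E)$ be the class of unimodal $F$ satisfying (2) with $F(m)\in E$.*

(a) *There is a pivotal procedure, with convex sets $B_n$, such that*
$$R_n\le\bigl(d^{1/5}\Delta(F)+o_p(1)\bigr)\rho_n^{1/5}\quad\text{for every }F\in\mathscr Q(E).$$

(b) *For any pivotal procedure and any $0<c<d^{1/5}$ there is a level $p\in E$ such that*
$$\limsup_{n\to\infty}\mathbb P\{R_n\ge c\,\Delta(F)\rho_n^{1/5}\}\ge1-\alpha\quad\text{for every }F\in\mathscr Q(\{p\}).$$

(c) *A pivotal procedure with $R_n=O_p(n^{-1/5})$ for every $F\in\mathscr Q(E)$ exists if and only if $E$ is countable.*

With $E=\,]0,1[$ this shows that Dümbgen's rate is the best possible for sets of the form (1), and that $\Delta(F)$ is the sharp constant. The logarithm can be removed for all symmetric densities satisfying (2), since their level is $1/2$. It cannot be removed on any set of levels of positive packing dimension.

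The reason is that moving the mode of $G$ changes the law of the transformed data only in a short window near $F(m)$. The test is not told where this window is. To be sensitive in $M$ different windows, it needs Kullback–Leibler information of about $\log M$.

Sharp logarithmic lower bounds are known for suprema over many locations and for detecting a feature of unknown location; see Dümbgen and Spokoiny (2001), Dümbgen (2003) and Dümbgen and Walther (2008). In those problems every method pays the logarithm. Here the target is one real parameter, and the logarithm is caused by the form (1). We know of no earlier lower bound of this kind. We borrow the mixture argument of these papers and of Ingster (1993). That a goodness-of-fit test has only few directions of high power was stressed by Janssen (2000). Small exceptional parameter sets are familiar from the superefficiency theorems of Le Cam (1953) and Rissanen (1984).

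Section 2 gives two general results on tests of uniformity. Section 3 treats peaks of general order, where a second source of loss appears below order $1/2$. Section 4 shows that the same sets $B_n$ are sharp for the value of a monotone density. Section 5 contains the proofs.

## 2. Tests of uniformity and local alternatives

We first bound the number of places at which an arbitrary test can be sensitive. For a probability density $q$ on $[0,1]$, let $\xi_1,\dots,\xi_n$ be independent with density $q$ under $\mathbb P_q$. Put $L_n(q):=\prod_iq(\xi_i)$, and let $\pi_n(q)$ be the $\mathbb P_q$-probability that the ordered $\xi_i$ form a point of $B_n$. For $h,\ell,\eta>0$, let $V_n(h,\ell,\eta)$ be the set of all $v\in[0,1]$ for which some density $q$ satisfies

$$q=1\text{ outside }[v-h,v+h],\qquad\mathbb P_q\{\log L_n(q)>\ell\}\le\eta^2/4,\qquad\pi_n(q)<1-\alpha-\eta.$$

**PROPOSITION 2.1.** *For any pivotal procedure, a subset of $V_n(h,\ell,\eta)$ with mutual distances greater than $2h$ has fewer than $2e^\ell/\eta^2$ points.*

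Next we construct a test which matches this bound. Let $\psi(x):=x-1-\log x$ for $x>0$, and $\psi(x):=\infty$ otherwise. Call $(j,r,k)$ admissible if $r\in\{1,2,4,\dots\}$, $j$ is a multiple of $r$, $k$ is a positive integer, and $1\le j-kr<j+kr\le n$. For such a triple and $u\in[0,1]^n$, define

$$S_{jrk}(u):=r\sum_{l=1-k}^{k}\psi\Bigl(\frac{(n+1)(u_{j+lr}-u_{j+(l-1)r})}{r}\Bigr).$$

This is a local version of a log-spacings statistic [cf. Cressie (1976)]. Choose a probability measure $\mu$ on $[0,1]$ and a number $\theta\in[0,1]$. They express a preference for certain levels and for block sizes near $n^\theta$. With $b=b(r):=\max(r,n^{1/2})$, put

$$w_{jr}:=\frac{r}{9b\,(1+|\log_2(r/n^\theta)|)^2}\int\frac{\mu(dv)}{(1+|j-nv|/b)^2},$$

$$T_n(u):=\sum_{(j,r,k)\text{ admissible}}\frac{w_{jr}}{2^k(2k+1)^{2k+1}}\exp\Bigl(\frac{k}{k+1}S_{jrk}(u)\Bigr),\qquad B_n:=\{T_n\le1/\alpha\}.\tag{3}$$

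The idea of averaging exponentiated spacings statistics is from Dümbgen (1998). Each of his terms involves one block of spacings. Using $2k$ adjacent blocks lets the test follow the shape of a deviation.

For a finite family $\mathscr I$ of adjacent compact intervals of positive $F$-measure, let

$$K(F,G\mid\mathscr I):=\sum_{I\in\mathscr I}F(I)\,\psi\bigl(G(I)/F(I)\bigr).$$

The cost of examining level $p$ with block size $r$ is

$$\ell_n(p,r):=\log(b/r)-\log\mu[p-b/n,\,p+b/n]+2\log\bigl(1+|\log_2(r/n^\theta)|\bigr).$$

**PROPOSITION 2.2.** (a) *The sets $B_n$ in (3) are convex and form a pivotal procedure.*

(b) *Let $F\in\mathscr P$, $p=F(x_o)\in\,]0,1[$ and $k\ge1$ be fixed. Let $r_n$ be powers of two with $r_n\to\infty$ and $r_n/n\to0$. Suppose that $\lambda_n\to\infty$ and $\limsup_n\ell_n(p,r_n)/\lambda_n\le1$. Then, with probability tending to one, there is a family $\mathscr I$ of adjacent compact intervals $I_{1-k},\dots,I_k$, ordered from left to right, such that $x_o\in I_1$, $r_n/2<nF(I_l)<2r_n$ for all $l$, and*

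$$nK(F,G\mid\mathscr I)\le(1+2/k)\lambda_n\quad\text{for all }G\in C_n.$$

## 3. Inference about the mode

Let $\beta>-1$ and $\beta\ne0$. We say that a unimodal $F$ has a *peak of order $\beta$* at its mode $m$ if, for some $\gamma>0$ and as $x\to0$,

$$f(m+x)=\begin{cases}f(m)-(\gamma+o(1))|x|^\beta,&\text{if }\beta>0,\\(\gamma+o(1))|x|^\beta,&\text{if }\beta<0.\end{cases}\tag{4}$$

Let $s\in\,]0,1[$ be the unique solution of $\beta s^{\beta+1}+(\beta+1)s^\beta=1$. Define

$$\begin{aligned}
\zeta&:=2\beta+1,&\tau&:=1/\zeta,&A&:=\frac{\gamma^2}{2f(m)}\int_{-s}^1(|y|^\beta-s^\beta)^2\,dy,&&\text{if }\beta>0,\\
\zeta&:=\beta+1,&\tau&:=1,&A&:=\gamma\int_{-s}^1|y|^\beta\,\psi(s^\beta/|y|^\beta)\,dy,&&\text{if }\beta<0.
\end{aligned}$$

We shall see that moving the mode by $t$ costs a Kullback–Leibler divergence of about $At^\zeta$, and that the relevant window has probability $n^{-\tau+o(1)}$. The results are stated in terms of

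$$t_n(c):=(c\rho_n/A)^{1/\zeta}\qquad\text{and}\qquad\kappa(\tau,d):=d\min(\tau,1/2)+(\tau-1/2)^+.$$

Note that $\kappa(\tau,1)=\tau$, and that $\tau>1/2$ exactly when $\beta<1/2$.

**THEOREM 3.1 (Lower bounds).** *Consider an arbitrary pivotal procedure.*

(a) *Fix $\beta$, a nonempty set $E\subset\,]0,1[$ and $0<c<\kappa(\tau,\dim E)$. There is a level $p\in E$ such that*
$$\limsup_{n\to\infty}\mathbb P\{R_n\ge t_n(c)\}\ge1-\alpha$$
*for every $F$ with a peak of order $\beta$ and $F(m)=p$.*

(b) *There is a Lebesgue null set $E_o$, depending only on the procedure, with the following property. If $F$ has a peak of any order, $F(m)\notin E_o$ and $0<c<\tau$, then*
$$\mathbb P\{R_n\ge t_n(c)\}\ge1-\alpha-o(1)\tag{5}$$
*as $n\to\infty$ through a set of integers of asymptotic density one.*

(c) *If $F$ has a peak of order $\beta<1/2$ and $0<c<\tau-1/2$, then (5) holds along all integers, whatever the level $F(m)$.*

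**THEOREM 3.2 (Attainment).** *For every nonempty $E\subset\,]0,1[$ there is a measure $\mu$ such that procedure (3), with arbitrary $\theta$, has the following property. If $F$ has a peak of any order, then*
$$\mathbb P\{R_n>t_n(c)\}\to0\quad\text{for all }c>\tau.$$
*If in addition $F(m)\in E$, this holds for all $c>\kappa(\tau,\dim E)$.*

Thus one procedure attains the sharp constant for all orders, without knowing $\beta$, $\gamma$ or $f(m)$.

**THEOREM 3.3 (Rates without a logarithm).** *Fix $\beta$. Given a pivotal procedure, consider all $F$ with a peak of order $\beta$ for which $R_n=O_p(n^{-1/\zeta})$. The set of their levels is countable, and it is empty if $\beta<1/2$.*

*Conversely, let $\beta\ge1/2$ and let $E\subset\,]0,1[$ be countable. For suitable $\mu$ and $\theta$, procedure (3) satisfies $R_n=O_p(n^{-1/\zeta})$ for every $F$ with a peak of order $\beta$ and $F(m)\in E$.*

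The term $(\tau-1/2)^+$ arises because a candidate $G$ can shift the level of its mode by $o(n^{-1/2})$ without being noticed. If $\beta<1/2$, the window is much shorter than such a shift. The test must then search about $n^{\tau-1/2}$ windows, even if it was designed for the true $F$. At a pole the resulting factor is $(\log n)^{1/(1+\beta)}$, whose exponent is arbitrarily large for $\beta$ near $-1$.

For $\beta=2$ we have $s=1/2$, $A=9\gamma^2/(160f(m))$ and $\kappa(\tau,d)=d/5$. Hence Theorem 1.1 follows from Theorems 3.1–3.3.

## 4. Monotone densities

Let $F$ have a density $f$ which is nonincreasing on an open interval $I_o$. Let $x_o\in I_o$ with $f(x_o)>0$, and suppose that

$$f(x_o+x)=f(x_o)-(\gamma+o(1))\operatorname{sign}(x)|x|^\beta\quad\text{as }x\to0,\qquad\beta,\gamma>0.\tag{6}$$

Let $W_n$ be the supremum of $|g(x_o)-f(x_o)|$ over all densities $g$ which are nonincreasing on $I_o$ and whose distribution function is in $C_n$. For Hölder densities with exponent $\beta\le1$, Theorem 2.3 of Dümbgen (1998) gives $W_n=O_p(\rho_n^{\beta/(2\beta+1)})$.

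Outside the class (1) no logarithm is needed. Indeed, $f(x_o)$ lies between $F[x_o,x_o+t]/t$ and $F[x_o-t,x_o]/t$. Exact binomial bounds for these two probabilities, with $t=n^{-1/(2\beta+1)}$, give a confidence interval of length $O_p(n^{-\beta/(2\beta+1)})$.

**THEOREM 4.1.** *Theorems 3.1–3.3 remain true, with the same choices of $\mu$ and $\theta$, if a peak of order $\beta$ is replaced by condition (6), the level $F(m)$ by $F(x_o)$, and*

$$R_n:=(W_n/\gamma)^{1/\beta},\qquad\zeta:=2\beta+1,\qquad\tau:=1/\zeta,\qquad A:=\frac{\gamma^2\beta^2}{f(x_o)(\beta+1)(2\beta+1)}.$$

For example, if $f'(x_o)<0$, the sharp bound for $W_n$ on a set of levels of packing dimension $d$ is

$$\bigl(2d\,f(x_o)|f'(x_o)|\,\rho_n\bigr)^{1/3}.$$

The factor $2^{1/3}$ agrees with Dümbgen (2003, Theorems 4.2 and 4.3) for the white noise model. His upper bound is pointwise, but his lower bound concerns the supremum over an interval. Theorem 4.1 shows that pivotal procedures pay this amount even at a single point.

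## 5. Proofs

The lower bounds exhibit a measurable event on which $R_n$ is large, and the upper bounds one on which it is small. So measurability of $R_n$ plays no role.

**PROOF OF PROPOSITION 2.1.** Take $M$ such points, with densities $q_1,\dots,q_M$, and let $\mathbb E$ refer to the uniform density. For $i\ne j$ we have $(q_i-1)(q_j-1)=0$. Thus $\int q_iq_j=1$ and $\mathbb EL_n(q_i)L_n(q_j)=1$. The truncated variables $L_j^*:=L_n(q_j)1\{L_n(q_j)\le e^\ell\}$ therefore satisfy

$$\mathbb EL_j^*\ge1-\eta^2/4,\qquad\mathbb E(L_j^*)^2\le e^\ell,\qquad\mathbb EL_i^*L_j^*\le1\quad(i\ne j).$$

For their average $\bar L$ this gives $\mathbb E(\bar L-1)^2\le e^\ell/M+\eta^2/2$. If $B$ is the event that the ordered sample lies in $B_n$, then

$$1-\alpha-\eta>\frac1M\sum_j\pi_n(q_j)\ge\mathbb E\bar L1_B\ge1-\alpha-(e^\ell/M+\eta^2/2)^{1/2}.$$

Hence $e^\ell/M>\eta^2/2$. □

**PROOF OF PROPOSITION 2.2(a).** Convexity of $T_n$ follows from that of $\psi$. Write the $n+1$ spacings of the uniform order statistics $U=(U_i)$ as independent standard exponential variables divided by their sum $\Gamma$. Group these variables into the $2k$ blocks used by $S_{jrk}$ and one remaining block. The block sums $\Gamma_l$ are independent Gamma variables, with shape parameters $\nu_l$ adding up to $n+1$.

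The function $z\mapsto\sum_l\nu_l\psi(z\Gamma_l/\nu_l)$ is minimal at $z=(n+1)/\Gamma$, and its minimum is at least $S_{jrk}(U)$. Comparison with $z=1$ gives

$$S_{jrk}(U)\le\sum_lY_l,\qquad Y_l:=\nu_l\psi(\Gamma_l/\nu_l).$$

Chernoff's bound yields $\mathbb P\{Y_l>x\}\le2e^{-x}$. Hence $\mathbb Ee^{\lambda Y_l}\le1+2\lambda/(1-\lambda)$ for $0<\lambda<1$, and

$$\mathbb E\exp\Bigl(\frac k{k+1}S_{jrk}(U)\Bigr)\le(2k+1)^{2k+1}.$$

On any grid of mesh $\delta\le1$, the sum of $\delta(1+|x|)^{-2}$ is at most $\delta+2\le3$. Applying this first to $j$, with $\delta=r/b$, and then to $\log_2r$ shows that $\sum_{j,r}w_{jr}\le1$. So $\mathbb ET_n(U)\le1$, and Markov's inequality completes the proof. □

**PROOF OF PROPOSITION 2.2(b).** Write $r=r_n$ and $U_i=F(X_i)$. Let $N$ be the number of observations not exceeding $x_o$, and $j:=r\lfloor N/r\rfloor$. Since $N=np+O_p(n^{1/2})$, the triple $(j,r,k)$ is admissible with probability tending to one. Put $I_l:=[X_{j+(l-1)r},X_{j+lr}]$. Then $x_o\in I_1$.

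Given $N$, the variables $(U_{N+i}-p)/(1-p)$ and $(p-U_{N+1-i})/p$ are $i$th uniform order statistics from samples of size $n-N$ and $N$, respectively. In a sample of size $n'$, such an order statistic has mean $i/(n'+1)$ and variance at most $i/(n'+1)^2$. As $rn^{-1/2}\le r^{1/2}$, it follows that

$$n(U_{j+lr}-p)=j+lr-N+O_p(r^{1/2}),\qquad|l|\le k.$$

Thus $y_l:=(n+1)F(I_l)/r$ satisfies $e_n:=\max_l|y_l-1|=O_p(r^{-1/2})$. This proves the bounds on $F(I_l)$.

Next, $|j-np|=O_p(b)$. Restricting the integral in $w_{jr}$ to $|v-p|\le b/n$ gives $-\log w_{jr}\le\ell_n(p,r)+O_p(1)$. Put $x_l:=G(I_l)/F(I_l)$. Each term of $T_n$ is at most $1/\alpha$ on $B_n$. Hence, uniformly in $G\in C_n$,

$$r\sum_l\psi(x_ly_l)\le(1+1/k)\bigl(\ell_n(p,r)+O_p(1)\bigr).\tag{7}$$

For $x,y>0$ we have

$$\psi(xy)=\psi(x)+\psi(y)+(x-1)(y-1),\qquad|x-1|\le(2\psi(x))^{1/2}+\psi(x).$$

The inequality follows from $\psi(x)\ge(x-1)^2/2$ for $x\le1$, and from $\psi(1+z+z^2/2)\ge z^2/2$ for $z\ge0$. With $Z:=r\sum_l\psi(x_l)$, the left side of (7) is therefore at least

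$$(1-e_n)Z-e_n(4krZ)^{1/2}.$$

Since $\lambda_n\to\infty$, we obtain $Z\le(1+1/k+o_p(1))\lambda_n$ uniformly in $G\in C_n$. Finally, $nK(F,G\mid\mathscr I)\le(1+e_n)Z$. □

The settings of Sections 3 and 4 will be treated together. Translate so that $m=0$ or $x_o=0$, and put $p:=F(0)\in\,]0,1[$. In the first setting, let $\mathscr G(t)$ consist of the unimodal $G$ having a mode $m'$ with $|m'|\ge t$. In the second, let it consist of the $G$ having a density $g$ which is nonincreasing on $I_o$ and satisfies $|g(0)-f(0)|\ge\gamma t^\beta$. Then $R_n\ge t$ if $C_n$ meets $\mathscr G(t)$, and $R_n\le t$ otherwise.

By (4) or (6), there are $c_1,c_2>0$ such that, for small $t$,

$$f\ge c_1t^{\zeta\tau-1}\ \text{ on }[-2t,2t]\setminus\{0\},\qquad F[-t,t]\le c_2t^{\zeta\tau}.\tag{8}$$

Write $K_J(f,g):=\int_Jf\,\psi(g/f)$.

**LEMMA 5.1.** *In either setting, let $0<\varepsilon<1$.*

(a) *For all small $t$ there are a compact interval $J\ni0$ of length $O(t)$ and a probability density $g$, positive on $J$ and equal to $f$ off $J$, such that*
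$$K_J(f,g)\le(1+\varepsilon)At^\zeta,\qquad\int_Jf\log^2(f/g)=O(t^\zeta).$$
*Moreover, suppose that $g$ is multiplied by $c_-\ge1$ on $]-\infty,\max J]$ and by $c_+\in\,]0,1]$ elsewhere, keeping total mass one. Then the resulting distribution belongs to $\mathscr G(t)$.*

(b) *There is a $\delta>0$ such that, for all small $t$,*
$$K(F,G\mid\mathscr I)\ge(1-\varepsilon)At^\zeta$$
*whenever $G\in\mathscr G(t)$, the family $\mathscr I$ covers $[-t,t]$, and $F(I)\le\delta t^{\zeta\tau}$ for all $I\in\mathscr I$.*

**PROOF OF LEMMA 5.1(a).** Consider first the mode. The function $x\mapsto F[x,t]/(t-x)$ is continuous on $]-\infty,t[$, vanishes at $-\infty$ and is nonincreasing on $[0,t[$. So it attains its maximum $z_t$ at some point $-s_tt\le0$. Put $J=J_t:=[-s_tt,t]$. Then

$$\int_x^t(z_t-f)\ge0\quad\text{for all }x\le t,\text{ with equality at }x=-s_tt.\tag{9}$$

In particular, the left limit of $f$ at $-s_tt$ is at most $z_t$. Let $g:=z_t$ on $J$ and $g:=f$ elsewhere. This is a probability density, nondecreasing to the left of $t$ and nonincreasing to the right. Multiplication by $c_\pm$ preserves both monotonicity properties.

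We claim that $s_t\to s$ as $t\downarrow0$. Put $f_t(y):=(f(ty)-f(0))/(\gamma t^\beta)$ if $\beta>0$, and $f_t(y):=f(ty)/(\gamma t^\beta)$ if $\beta<0$. Then $f_t=(1+o(1))f_0$ uniformly on $0<|y|\le2$, where $f_0(y):=-\operatorname{sign}(\beta)|y|^\beta$. The number $s_t$ maximizes

$$H_t(y):=(1+y)^{-1}\int_{-y}^1f_t,\qquad y\ge0,$$

and $H_t\to H_0$ uniformly on $[0,2]$. Direct calculation gives

$$(1+y)^2H_0'(y)=-\operatorname{sign}(\beta)\,\frac{\beta y^{\beta+1}+(\beta+1)y^\beta-1}{\beta+1}.$$

The right side is strictly decreasing and vanishes at $s$. So $H_0$ has its unique maximum at $s$, where $H_0(s)=f_0(s)$. For small $t$ we have $f_t(-2)<H_t(2)$, and unimodality then gives $H_t(y)<H_t(2)$ for $y>2$. Hence $s_t\to s$ and $H_t(s_t)\to f_0(s)$.

If $\beta>0$, it follows that $z_t-f(ty)=\gamma t^\beta(|y|^\beta-s^\beta+o(1))$ uniformly for $ty\in J$, and we use $\psi(x)\sim(x-1)^2/2$ as $x\to1$. If $\beta<0$, then $z_t\sim\gamma(st)^\beta$, and we use dominated convergence. In both cases,

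$$K_{J_t}(f,z_t)\sim At^\zeta,\qquad\int_{J_t}f\log^2(f/z_t)=O(t^\zeta).\tag{10}$$

Now consider a monotone density. Let $z:=f(0)+\gamma t^\beta$, and fix $\omega$ so large that $\omega^\beta-(\omega/2)^\beta>4/\omega$. Put $J:=[-2t,\omega t]$ and

$$g:=\max(f,z)\ \text{ on }[-2t,0],\qquad g:=\max\bigl(f-v\gamma t^\beta,f(\omega t)\bigr)\ \text{ on }]0,\omega t].$$

The first change adds mass at most $2\gamma t^{\beta+1}$. The mass removed by the second is continuous in $v$ and vanishes at $v=0$. For $v=4/\omega$ and small $t$ it is at least $2\gamma t^{\beta+1}$, because then $g=f-v\gamma t^\beta$ on $]0,\omega t/2]$. So some $v\in[0,4/\omega]$ makes $g$ a probability density.

For small $t$ we have $f(-2t)>z$. Thus $g$ is nonincreasing on $I_o$ with $g(0)\ge z$, and both properties survive multiplication by $c_\pm$. Expanding $\psi$ at one, and noting that $A=\gamma^2(2f(0))^{-1}\int_0^1(1-y^\beta)^2dy$, we obtain

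$$K_J(f,g)\le\Bigl(A+\frac{8\gamma^2}{\omega f(0)}+o(1)\Bigr)t^\zeta.$$

This suffices if $\omega$ is large. The second bound holds because $\log(f/g)=O(t^\beta)$ on $J$. □

**PROOF OF LEMMA 5.1(b).** It is enough to let $t$ and $\delta$ tend to zero along arbitrary sequences, with any $G$ and $\mathscr I$ as described, and to show that $K(F,G\mid\mathscr I)\ge(A-o(1))t^\zeta$.

By (8), the intervals of $\mathscr I$ meeting $[-t,t]$ have maximal length $o(t)$. So the union $D$ of those contained in $[-t,t]$ has endpoints $\pm t+o(t)$. On $D$, let $\bar f$ and $\bar g$ be the averages of the densities of $F$ and $G$ over each interval. Then

$$K(F,G\mid\mathscr I)\ge K_D(\bar f,\bar g)=K_D(f,\bar g)-K_D(f,\bar f).$$

The last term is $o(t^\zeta)$. For $\beta>0$ this holds because $f-\bar f=o(t^\beta)$ uniformly on $D$. For $\beta<0$ the term equals $\int_Df\log(f/\bar f)$. The ratio $(f/\bar f)(ty)$ tends to one for $0<|y|<1$ and is eventually bounded by $2|y|^\beta$. So dominated convergence applies to the positive part of the rescaled integrand.

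It remains to bound $K_D(f,\bar g)$ from below. Suppose that $G$ has a mode $m'\ge t$; the case $m'\le-t$ follows by reflection. Then $\bar g$ is nondecreasing on $D$. Put $t':=\max D$, $J:=J_{t'}$ and $z:=z_{t'}$. Eventually $J\subset D$, because $s<1$. Using $\log x\le x-1$ and $\int_J(z-f)=0$, we get

$$K_J(f,\bar g)-K_J(f,z)=\int_J\bigl(\bar g-z-f\log(\bar g/z)\bigr)\ge\frac1z\int_J\bar g\,(z-f).$$

The right side is nonnegative by (9), since $\bar g$ is, on $J$, a nonnegative combination of indicators of intervals $[x,t']$. Now (10) and $t'\sim t$ give the assertion.

For a monotone density, suppose that $g(0)\ge z:=f(0)+\gamma t^\beta$. Then $\bar g\ge z$ on an interval $D'\subset D\cap[-t,0]$ of length $t-o(t)$. As $\psi$ is nonnegative and increasing on $[1,\infty[$,

$$K_D(f,\bar g)\ge K_{D'}\bigl(f,\max(f,z)\bigr)\sim At^\zeta.$$

If $g(0)\le f(0)-\gamma t^\beta$, the same argument applies on $[0,t]$ with $\min(f,f(0)-\gamma t^\beta)$. □

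The remaining proofs use only (8), Lemma 5.1 and the results of Section 2. They therefore establish Theorem 4.1 as well.

**PROOF OF THEOREM 3.1.** Let $\eta_n:=(\log n)^{-1/4}$ and $u_n:=n^{-1/2}/\log n$. For $a>0$ and $0<\sigma<1$, define

$$V_n:=V_n(n^{-\sigma},a\log n,\eta_n),\qquad E_n:=\{v:[v,v+u_n]\subset V_n\}.$$

These sets do not depend on $F$. We first prove the following:

$$\text{if }c<a\text{ and }\sigma<\tau,\text{ then (5) holds as }n\to\infty\text{ through }\{n:p\notin E_n\}.\tag{11}$$

Choose $\varepsilon$ with $(1+\varepsilon)c<a$, and take $J$ and $g$ from Lemma 5.1(a) with $t=t_n(c)$. By (8), $F(J)=O(\rho_n^\tau)=o(n^{-\sigma})$. Let $G$ be the distribution function of $g$, and $P:=F(\max J)$, so that $0\le P-p\le F(J)$. If $X$ has distribution $F$, then $G(X)$ has the density $q$ which equals $(f/g)\circ G^{-1}$ on $[P-F(J),P]$ and one elsewhere. Since $G(J)=F(J)$,

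$$\int q\log q=K_J(f,g),\qquad\int q\log^2q=\int_Jf\log^2(f/g).\tag{12}$$

If $p\notin E_n$, choose $u\in[0,u_n]$ with $p+u\notin V_n$. Let $\Lambda$ be the increasing bijection of $[0,1]$ with slope $c_-:=1+u/P$ on $[0,P]$ and slope $c_+:=1-u/(1-P)$ on $[P,1]$. By Lemma 5.1(a), $\tilde G:=\Lambda\circ G$ belongs to $\mathscr G(t)$.

Put $\tilde q:=q\circ\Lambda^{-1}$. As $q=1$ outside $[0,P]$, we have $\int(\tilde q-1)=c_-\int(q-1)=0$. So $\tilde q$ is a probability density, and its two integrals in (12) are $c_-$ times those of $q$. For large $n$ it equals one outside $[p+u-n^{-\sigma},p+u+n^{-\sigma}]$.

Under $\mathbb P_{\tilde q}$, the variable $\log L_n(\tilde q)$ has mean at most $(1+\varepsilon+o(1))c\log n$ and variance $O(\log n)$. By Chebyshev's inequality, it exceeds $a\log n$ with probability $O(1/\log n)=o(\eta_n^2)$. Since $p+u\notin V_n$, we conclude that $\pi_n(\tilde q)\ge1-\alpha-\eta_n$ for large $n$.

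The density of $\tilde G(X)$ is $\tilde q\cdot(\Lambda^{-1})'=\tilde q\cdot(1+O(u_n))$, uniformly on $[0,1]$. Its squared Hellinger distance from $\tilde q$ is $O(u_n^2)=o(1/n)$. Hence the total variation distance between the two $n$-fold product measures tends to zero. Thus $\mathbb P\{\tilde G\in C_n\}\ge1-\alpha-o(1)$, which proves (11).

Now we bound the size of $E_n$. By Proposition 2.1, $V_n$ is contained in a union $V_n^*$ of at most $n^{a+o(1)}$ intervals of length $4n^{-\sigma}$. If $\sigma>1/2$, we use that points of $E_n$ with mutual distances greater than $u_n$ give disjoint subintervals of $V_n^*$ of length $u_n$. There are at most $n^{a-\sigma+1/2+o(1)}$ such points. For every $\sigma$ we conclude that

$$E_n\text{ is covered by at most }n^{a-(\sigma-1/2)^++o(1)}\text{ intervals of length }n^{-\min(\sigma,1/2)}.\tag{13}$$

For part (c), choose $\sigma<\tau$ and $a$ with $c<a<\sigma-1/2$. By (13), $E_n$ is eventually empty, and (11) applies.

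For part (a), choose $\sigma<\tau$ and $a$ with $c<a<\kappa(\sigma,\dim E)$. By (13), each set $\bigcap_{n\ge N}E_n$ is empty or has upper box dimension at most

$$\frac{a-(\sigma-1/2)^+}{\min(\sigma,1/2)}<\dim E.$$

These countably many sets cannot cover $E$. So some $p\in E$ lies outside $E_n$ for infinitely many $n$, and (11) applies.

For part (b), let $0<a<\sigma<1$ be rational. Then $\sum_n\operatorname{Leb}(V_n^*)/n<\infty$, so $\sum_n1\{p\in E_n\}/n<\infty$ for almost every $p$. By Kronecker's lemma, $\{n:p\in E_n\}$ has density zero for such $p$. Let $E_o$ be the union of the exceptional null sets over all rational pairs. Given $c<\tau$, apply (11) with a rational pair satisfying $c<a<\sigma<\tau$. □

**PROOF OF THEOREM 3.2.** We begin with a general bound for procedure (3). Let $\lambda_n\to\infty$ with $\lambda_n=O(\log n)$. Suppose that $\limsup_n\ell_n(p,r_n)/\lambda_n\le1$ for every sequence of powers of two $r_n$ of exact order $n^{1-\tau}\lambda_n^\tau$. We claim that

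$$\mathbb P\bigl\{R_n>(C\lambda_n/(An))^{1/\zeta}\bigr\}\to0\quad\text{for every }C>1.\tag{14}$$

Put $t:=(C\lambda_n/(An))^{1/\zeta}$. Choose $\varepsilon$ with $(1-\varepsilon)C>1$, and take $\delta$ from Lemma 5.1(b). Choose a power of two $r_n$ and a fixed integer $k$ such that

$$\delta t^{\zeta\tau}/4<r_n/n\le\delta t^{\zeta\tau}/2,\qquad(k-1)\delta/8\ge c_2,\qquad1+2/k<(1-\varepsilon)C.$$

On the event of Proposition 2.2(b), each $F(I_l)$ lies strictly between $\delta t^{\zeta\tau}/8$ and $\delta t^{\zeta\tau}$. At least $k-1$ intervals lie on either side of $I_1\ni0$, so by (8) the family covers $[-t,t]$. Any $G\in C_n\cap\mathscr G(t)$ would then satisfy

$$(1-\varepsilon)C\lambda_n\le nK(F,G\mid\mathscr I)\le(1+2/k)\lambda_n,$$

which is impossible. This proves (14).

The choice of $\mu$ uses the known relation between packing dimension and local dimensions of measures [cf. Cutler (1995)]. Let $d:=\dim E$. For each integer $l\ge1$, cover $E$ by countably many nonempty subsets of $[0,1]$ of upper box dimension at most $d+1/l$. List all these sets, together with $[0,1]$, as $D_1,D_2,\dots$. Take a minimal cover of $D_i$ by intervals of length $2^{-k}$, select one point of $D_i$ in each interval, and let $\mu_{ik}$ be uniform on the selected points. Put

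$$\mu:=\sum_{i,k\ge1}\frac{\mu_{ik}}{2^ik(k+1)}.$$

For $p\in D_i$ we have $\mu_{ik}[p-2^{-k},p+2^{-k}]\ge1/N(D_i,2^{-k})$. Consequently

$$d_p:=\limsup_{h\downarrow0}\frac{\log\mu[p-h,p+h]}{\log h}$$

is at most one for every $p$, and at most $d$ for $p\in E$.

If $r_n$ has exact order $n^{1-\tau}(\log n)^\tau$, then $b/n=n^{-\min(\tau,1/2)+o(1)}$ and $b/r_n=n^{(\tau-1/2)^++o(1)}$. Hence

$$\ell_n(p,r_n)\le(\kappa(\tau,d_p)+o(1))\log n.$$

For $c>c'>\kappa(\tau,d_p)$, apply (14) with $\lambda_n=c'\log n$ and $C=c/c'$. □

**PROOF OF THEOREM 3.3.** Suppose that $R_n=O_p(n^{-1/\zeta})$ at $F$, and put $\eta:=(1-\alpha)/2$. Choose $C$ such that $t:=Cn^{-1/\zeta}$ satisfies $\mathbb P\{R_n\ge t\}<\eta$ for large $n$. Take $g$ from Lemma 5.1(a) for this $t$, and define $G$ and $q$ as before (12). Then

$$\pi_n(q)=\mathbb P\{G\in C_n\}<1-\alpha-\eta.$$

The density $q$ equals one outside an $O(n^{-\tau})$-neighborhood of $p$. By (12), $\log L_n(q)$ has bounded mean and variance under $\mathbb P_q$. So for some integer $N$,

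$$p\in\bigcap_{n\ge N}V_n(Nn^{-\tau},N,\eta).$$

By Proposition 2.1, this intersection has fewer than $2e^N/\eta^2$ points, because any finite set is eventually $2Nn^{-\tau}$-separated. The union over $N$ is countable. The assertion for $\beta<1/2$ follows from Theorem 3.1(c).

Conversely, let $\tau\le1/2$. Take $\theta:=1-\tau$ and a measure $\mu$ with an atom at each point of $E$. Let $\lambda_n\to\infty$ with $\lambda_n=O(\log n)$, and let $r_n$ have exact order $n^{1-\tau}\lambda_n^\tau$. Eventually $b=r_n$, so for $p\in E$,

$$\ell_n(p,r_n)=O(\log\log\lambda_n)=o(\lambda_n).$$

Thus (14) holds however slowly $\lambda_n$ tends to infinity. This means that $R_n=O_p(n^{-1/\zeta})$. □

**Some final remarks.** The exceptional sample sizes in Theorem 3.1(a) and (b) cannot be omitted. The proofs of Proposition 2.2 and (14) allow $\mu$ to depend on $n$, and they apply along subsequences. For $n=2^k+i$ with $0\le i<2^k$, let $\mu$ be the point mass at $i/2^k$. Every level is within $2/n$ of this point for infinitely many $n$. Along these sample sizes, (14) gives $R_n=o_p(\rho_n^{1/\zeta})$ whenever $\beta\ge1/2$.

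The statistic (3) was designed to identify the asymptotic constants. We make no claim about its efficiency in samples of moderate size.

## References

BIBLIOGRAPHIC entries are in alphabetical order.

CRESSIE, N. (1976). On the logarithms of high-order spacings. *Biometrika* **63** 343–355.

CUTLER, C. D. (1995). Strong and weak duality principles for fractal dimension in Euclidean space. *Math. Proc. Cambridge Philos. Soc.* **118** 393–410.

DAVIES, P. L. (1995). Data features. *Statist. Neerlandica* **49** 185–245.

DONOHO, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

DÜMBGEN, L. (1998). New goodness-of-fit tests and their application to nonparametric confidence sets. *Ann. Statist.* **26** 288–314.

DÜMBGEN, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9** 423–449.

DÜMBGEN, L. and SPOKOINY, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

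DÜMBGEN, L. and WALTHER, G. (2008). Multiscale inference about a density. *Ann. Statist.* **36** 1758–1785.

HENGARTNER, N. W. and STARK, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities. *Ann. Statist.* **23** 525–550.

INGSTER, Y. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* **2** 85–114, 171–189, 249–268.

JANSSEN, A. (2000). Global power functions of goodness of fit tests. *Ann. Statist.* **28** 239–253.

KHAS'MINSKII, R. Z. (1979). Lower bounds for the risk of nonparametric estimates of the mode. In *Contributions to Statistics, Jaroslav Hájek Memorial Volume* 91–97. Academia, Prague.

LE CAM, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* **1** 277–330.

LI, H., MUNK, A., SIELING, H. and WALTHER, G. (2020). The essential histogram. *Biometrika* **107** 347–364.

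PAUL, M. and KUCHIBHOTLA, A. K. (2025). Finite sample valid confidence sets of mode. Preprint, arXiv:2503.23711.

RISSANEN, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* **30** 629–636.

TRICOT, C. (1982). Two definitions of fractional dimension. *Math. Proc. Cambridge Philos. Soc.* **91** 57–74.
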